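# Degree–Distortion Tradeoffs for Polynomial Analog Processing in One-Bit Task-Based Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task-based quantizer with polynomial operators and delay elements ahead of its one-bit analog-to-digital converters (ADCs) is known to approach the indirect distortion-rate function when the degree is unrestricted. This work quantifies the excess distortion when the total degree is at most $\delta$, while the delay and the coefficients remain unrestricted. We consider i.i.d. measurements in a cube and a bounded conditional distortion that is Hölder continuous of order $\alpha\in(0,1]$ in the measurement. Up to logarithmic factors, it is shown that: (i) the worst-case excess distortion over this class is $\delta^{-\alpha}$, and (ii) for a fixed setup whose distortion-rate function is strictly decreasing at the ADC rate, the excess is at most $\delta^{-\min(2\alpha,1)}$. The exponent in (ii) is optimal for $\alpha\le 1/2$. For jointly Gaussian tasks and measurements under square error, an upper bound of order $(\log^9\delta)/\delta$ is derived.

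## I. Introduction

The power drawn by an ADC rises steeply with its resolution, so many acquisition systems must work with a few comparators per sample. Task-based quantization limits the resulting loss by designing the analog front-end around the variable to be estimated. Design methods for linear front-ends are given in [2], [3]. Polynomial front-ends were proposed for communication receivers in [4], [5], where circuit considerations make the degree a limiting resource.

Temprana Alonso, Shirani, Bernardo and Eldar [1] brought polynomial operators to task-based quantization. Their main result [1, Theorem 1] is that polynomials of arbitrary degree, combined with delay elements, attain the indirect distortion-rate function (iDRF) [6] at $n_q$ bits per sample, the output rate of $n_q$ one-bit ADCs. Following [4], the proof approximates a good block quantizer by polynomials. It gives no bound on the degree, and the bounded-degree theorem of [1] covers only scalar measurements without delay.

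If the measurement alphabet is finite, every function of $k$ samples is a polynomial of degree $O(k)$, so redundancy bounds such as [7] translate into degree bounds. This argument is unavailable for analog measurements, and we know of no earlier convergence rate for them.

In this work, we strengthen [1, Theorem 1] to a quantitative statement for one-bit ADCs, bounded measurements and bounded $\alpha$-Hölder conditional distortions. Up to logarithmic factors, degree $\epsilon^{-1/\alpha}$ suffices for excess distortion $\epsilon$, and it is necessary in the worst case however long the delay. For a fixed setup with a strictly decreasing iDRF, degree $\epsilon^{-1/\min(2\alpha,1)}$ suffices, and this exponent is optimal when $\alpha\le1/2$.

The construction builds on the Poisson functional representation of Li and El Gamal [8] and on sparse parity checks (e.g., [11]). It also uses Newman's rational approximation [9] to combine threshold functions, an idea of Beigel, Reingold and Spielman [10]. The new steps are a multiscale polynomial approximation of a product test channel and a way of sampling from it with only a polylogarithmic increase in degree. The converses adapt the root-counting argument of Kane [12]. Other forms of the tension between the stability of an encoder and its efficiency are studied in [13], [14].

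*Notation:* We write $[k]=\{1,\dots,k\}$. Logarithms are natural, $h(\cdot)$ is the binary entropy function, and $\mathrm{KL}$ is relative entropy. The Chebyshev polynomial $T_\omega$ is defined by $T_\omega(\cos\theta)=\cos\omega\theta$. Positive constants $C,c$ may change from line to line.

## II. Problem Formulation

We use the model of [1] with one-bit ADCs and a degree constraint.

**Task and Measurement:** The pairs $(S_j,X_j)\in\mathbb R^n\times\mathbb R^m$, $j\in[\ell]$, are i.i.d. copies of $(S,X)$. Only the measurements $X_j$ are observed.

**Analog Processing and ADCs:** At time $j$, the $n_q$ ADCs output
$$U_{i,j}=\mathbb 1\{f_{i,j}(X_1,\dots,X_j)>0\},\qquad i\in[n_q],$$
where each $f_{i,j}$ is a real polynomial of total degree at most $\delta$. Thresholds are absorbed into the constant terms. The ADC rate is $R\triangleq n_q\log2$.

**Digital Processing and Distortion:** An arbitrary decoder maps $U=(U_{i,j})$ to reconstructions $Y_1,\dots,Y_\ell$ in a Borel set $\mathcal Y\subseteq\mathbb R^n$. For a distortion function $d$, the *conditional distortion* is
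$$\rho(x,y)\triangleq\mathbb E[d(S,y)\mid X=x].$$
Every system satisfies $\mathbb E\,d(S_j,Y_j)=\mathbb E\rho(X_j,Y_j)$. The iDRF is
$$D(R)\triangleq\inf\{\mathbb E\rho(X,Y):I(X;Y)\le R\}.$$
It is convex and non-increasing, and its limit at infinite rate is denoted by $D(\infty)$.

**System Objective:** Let $d^*_{\ell,\delta}$ be the infimum of $\frac1\ell\sum_j\mathbb E\,d(S_j,Y_j)$ over all such systems. We study the *excess distortion*
$$\Delta_\delta\triangleq\inf_{\ell}d^*_{\ell,\delta}-D(R).$$
The infimum equals the limit as $\ell\to\infty$, by subadditivity. The source coding converse gives $\Delta_\delta\ge0$. In this notation, [1, Theorem 1] asserts that $\Delta_\delta\to0$.

**Definition 1 (Hölder Setup).** For $\alpha\in(0,1]$, a setup belongs to $\mathcal H_{m,\alpha}$ if $X\in[-1,1]^m$ and $\rho$ has a Borel version with values in $[0,1]$ such that
$$|\rho(x,y)-\rho(x',y)|\le\|x-x'\|_\infty^\alpha,\qquad x,x'\in[-1,1]^m,\ y\in\mathcal Y.$$
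No other assumption is made on the distribution of $X$ or on $\mathcal Y$.

## III. An Illustrative Binary Example

Let $X=\cos\Theta$, with $\Theta$ uniform on the circle. For an integer $\omega\ge2$, define
$$\phi_\omega(x)\triangleq(1-x^2)T_\omega(x).$$
Since $|\phi_\omega|\le1$ and $|\phi_\omega'|\le\omega+2$ on $[-1,1]$,
$$|\phi_\omega(x)-\phi_\omega(x')|\le2\min\{1,\omega|x-x'|\}.\tag{1}$$

Let $S\in\{\pm1\}$ satisfy $\mathbb E[S\mid X]=a\phi_\omega(X)$, where $0<a\le1$, and take Hamming distortion with $\mathcal Y=\{\pm1\}$. Then $\rho(x,y)=\frac12(1-ay\phi_\omega(x))$. By (1), the setup is in $\mathcal H_{1,\alpha}$ when $a=\omega^{-\alpha}$. One ADC with input $T_\omega(X)$ gives the optimal decision, so
$$D(R)=\tfrac12-\tfrac a2\mathbb E|\phi_\omega(X)|\le\tfrac12-\tfrac a2\mathbb E[\sin^2\Theta\cos^2\omega\Theta]=\tfrac12-\tfrac a8.\tag{2}$$

One might hope to compensate for a degree much smaller than $\omega$ by combining many delayed samples. However, adding $\pi/\omega$ to a random half of the phases reverses half of the optimal decisions, while it changes each ADC output with probability at most $\delta/\omega$. Appendix B deduces that $\Delta_\delta\ge a/16$ once $\omega\ge K\delta$, where $K$ depends only on $n_q$. Taking $a=1$ shows that boundedness of $\rho$ alone gives no uniform convergence rate.

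## IV. Fundamental Performance Limits under a Degree Constraint

### A. Achievable Distortion

**Theorem 1.** *Consider a setup in $\mathcal H_{m,\alpha}$ with $n_q$ one-bit ADCs, and let $\delta\ge2$.*

*(a) For a constant $C$ depending only on $(m,\alpha,n_q)$,*
$$\Delta_\delta\le C\left(\frac{\log^8\delta}{\delta}\right)^{\alpha}.$$

*(b) If $D(R)>D(\infty)$, then for a constant $C$ depending on the setup and on $n_q$,*
$$\Delta_\delta\le C\left(\frac{\log^8\delta}{\delta}\right)^{\min(2\alpha,1)}.$$

We outline the proof, ignoring logarithms. To reach excess distortion $\epsilon$, we simulate a test channel on blocks of $k\lesssim1/\epsilon$ samples. Approximating each of its $k$ factors separately would multiply the degree by $k$. Instead, we split $\rho$ into dyadic scales and expand the contribution of each scale over the whole block. The scales of high degree have small amplitude, so they need only a few Taylor terms.

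We then sample from this polynomial channel by a Poisson race. The race is repeated until the winner outweighs all other candidates together. In that case, its label can be read from the signs of polynomials. Finally, sparse parities compress the labels to the ADC rate, and each parity is the sign of a short product of polynomials. Appendix A contains the complete proof.

### B. Converse Bounds

**Theorem 2.** *Fix $m\ge1$ and the number $n_q$ of one-bit ADCs.*

*(a) There is $c>0$, depending only on $n_q$, such that for every $\alpha\in(0,1]$ and $\delta\ge1$, some setup in $\mathcal H_{m,\alpha}$ has $\Delta_\delta\ge c\,\delta^{-\alpha}$.*

*(b) For every $\alpha\in(0,1)$, there is a single setup in $\mathcal H_{m,\alpha}$ with $D(R)>D(\infty)$, and a constant $c>0$, such that $\Delta_\delta\ge c\,\delta^{-2\alpha}$ for all $\delta\ge1$.*

Part (a) uses the example of Section III. Part (b) uses a distortion that oscillates at every scale. A nearly optimal system must respond to oscillations of wavelength much smaller than $1/\delta$, which a system of degree $\delta$ cannot do. The proof is in Appendix B.

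Together, the theorems give
$$\sup_{\mathcal H_{m,\alpha}}\Delta_\delta=\delta^{-\alpha+o(1)},\qquad 0<\alpha\le1.$$
For $\alpha\le1/2$, they also show that the slowest decay among fixed setups with $D(R)>D(\infty)$ is $\delta^{-2\alpha+o(1)}$.

### C. Gaussian Tasks

The next result covers the Gaussian example of [1, Section III].

**Theorem 3.** *Let $(S,X)$ be jointly Gaussian, $\mathcal Y=\mathbb R^n$ and $d(s,y)=\|s-y\|_2^2$. With $n_q$ one-bit ADCs, $\Delta_\delta\le C(\log^9\delta)/\delta$ for all $\delta\ge2$, where $C$ depends on $P_{S,X}$ and $n_q$.*

The proof applies the construction of Theorem 1(a) to a truncated source and is given in Appendix C.

## V. Conclusions

The cost of limiting the polynomial degree in task-based quantization with one-bit ADCs and unrestricted delay was studied. For bounded $\alpha$-Hölder setups, the worst-case convergence exponent was shown to be $\alpha$. For fixed setups with a strictly decreasing iDRF and $\alpha\le1/2$, the worst-case exponent was shown to be $2\alpha$.

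For $1/2<\alpha<1$, our bounds only place the latter exponent between $1$ and $2\alpha$, and we do not claim that Theorem 3 is tight. The powers of the logarithm were not optimized. Multi-level ADCs, and constraints on the number or size of the coefficients, were not considered.

## References

[1] M. Temprana Alonso, F. Shirani, N. I. Bernardo, and Y. C. Eldar, "Non-linear analog processing gains in task-based quantization," arXiv:2402.01525, 2024.

[2] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Hardware-limited task-based quantization," *IEEE Trans. Signal Process.*, 2019.

[3] N. I. Bernardo, J. Zhu, Y. C. Eldar, and J. Evans, "Design and analysis of hardware-limited non-uniform task-based quantizers," arXiv:2208.07525, 2022.

[4] F. Shirani and H. Aghasi, "MIMO systems with one-bit ADCs: Capacity gains using nonlinear analog operations," arXiv:2202.02860, 2022.

[5] M. Temprana Alonso, X. Liu, H. Aghasi, and F. Shirani, "Non-linear analog processing in MIMO systems with coarse quantization," arXiv:2212.05948, 2022.

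[6] H. S. Witsenhausen, "Indirect rate distortion problems," *IEEE Trans. Inf. Theory*, 1980.

[7] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part one: Known statistics," *IEEE Trans. Inf. Theory*, 1997.

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[9] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, 1964.

[10] R. Beigel, N. Reingold, and D. Spielman, "PP is closed under intersection," *J. Comput. Syst. Sci.*, 1995.

[11] D. J. C. MacKay, "Good error-correcting codes based on very sparse matrices," *IEEE Trans. Inf. Theory*, 1999.

[12] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomials," arXiv:0912.2709, 2009.

[13] A. Mazumdar, V. Chandar, and G. W. Wornell, "Update-efficiency and local repairability limits for capacity approaching codes," arXiv:1305.3224, 2013.

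[14] Z. Wen and A. Gohari, "Stable source coding," arXiv:2601.16680, 2026.

[15] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

## Appendix A: Proof of Theorem 1

Let $\epsilon>0$ be sufficiently small, and put $\Lambda=\log(1/\epsilon)$ and $\eta=\epsilon^2$. We prove both parts together.

- In part (a), set $\beta=\alpha$ and $J=\lceil\alpha^{-1}\log_2(1/\epsilon)\rceil$. All constants, including the threshold on $\epsilon$, depend only on $(m,\alpha,n_q)$.
- In part (b), set $\beta=\min(2\alpha,1)$ and $J=\lceil(2\alpha)^{-1}\log_2(1/\epsilon)\rceil$. Constants may also depend on the setup.

We construct a system with degree at most $C\Lambda^8\epsilon^{-1/\beta}$ and distortion at most $D(R)+C\epsilon$.

We use Jackson's theorem [15, Ch. 7] in the following form. For each $j\ge0$ and $y$, there is a polynomial $\rho_j(\cdot,y)$ of degree at most $2^j$ in each variable such that $0\le\rho_j\le1$ and $|\rho_j-\rho|\le C2^{-\alpha j}$ on the cube. It is obtained by substituting $x_i=\cos\theta_i$ and convolving in each variable with the nonnegative Jackson kernel.

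Set $g_0=\rho_0$ and $g_j=\rho_j-\rho_{j-1}$. Then $\rho_J=\sum_{j\le J}g_j$, and $|g_j|\le C_02^{-\alpha j}$ on the cube.

### 1) Choice of the test channel

**Lemma 1.** *There are a set $\mathcal Y_0\subseteq\mathcal Y$ of size at most $C\epsilon^{-m/\alpha}$, a positive distribution $q$ on $\mathcal Y_0$, and $\lambda\in[R/2,R/\epsilon]$ such that the channel $P(y|x)\propto q(y)e^{-\lambda\rho_J(x,y)}$ satisfies*
$$I(X;Y)\le R-\lambda\epsilon,\qquad\mathbb E\rho(X,Y)\le D(R)+C\epsilon.$$
*In part (b), also $\lambda\le C$.*

*Proof.* Take a channel with information at most $R$ and distortion at most $D(R)+\epsilon$. Round $X$ to a point $\bar X$ of a grid with $N\le C\epsilon^{-m/\alpha}$ points, so that $\rho$ changes by at most $\epsilon$. Consider the vector
$$\big(P_{\bar X|Y=y},\ H(\bar X|Y=y),\ \mathbb E[\rho(\bar X,y)|Y=y]\big).$$
By Carathéodory's theorem, its mean is a convex combination of at most $N+3$ of its values. Composing the resulting channel with the rounding gives a channel $P^\circ$ with at most $N+3$ outputs, information at most $R$, and distortion at most $D(R)+3\epsilon$. Let $q$ be its output distribution and $\mathcal Y_0$ the support of $q$.

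For a channel $W$ into $\mathcal Y_0$, let $\bar d(W)$ be its distortion under $\rho$, and let $\bar r(W)=\mathbb E\,\mathrm{KL}(W(\cdot|X)\|q)$. The quantity $\bar r(W)$ is at least the mutual information, with equality for $P^\circ$. Write $G_g(y|x)\propto q(y)e^{-g(x,y)}$. Direct substitution gives
$$\bar r(W)+\lambda\bar d(W)=F(\lambda)+\mathbb E\,\mathrm{KL}\big(W(\cdot|X)\,\|\,G_{\lambda\rho}(\cdot|X)\big),\tag{3}$$
where $F(\lambda)=-\mathbb E\log\sum_yq(y)e^{-\lambda\rho(X,y)}$. Taking $W=P^\circ$ yields $F(\lambda)\le R+\lambda(D(R)+3\epsilon)$.

The function $\lambda\mapsto\bar r(G_{\lambda\rho_J})$ is continuous and lies in $[0,\lambda]$. Let $\lambda$ be the smallest solution of
$$\bar r(G_{\lambda\rho_J})+\lambda\epsilon=R.$$
Then $R/2\le\lambda\le R/\epsilon$, and $P=G_{\lambda\rho_J}$ satisfies the information bound.

Put $\tau=\|\rho-\rho_J\|_\infty$ and $v=\lambda(\rho-\rho_J)$. For each $x$, the bound $|v|\le\lambda\tau$ and Hoeffding's lemma give
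$$\mathrm{KL}(P\|G_{\lambda\rho})=\log\mathbb E_Pe^{-(v-\mathbb E_Pv)}\le\min\{2\lambda\tau,\lambda^2\tau^2/2\}.$$
So (3) implies
$$\bar d(P)\le D(R)+4\epsilon+\min\{2\tau,\lambda\tau^2/2\}.$$
In part (a), $\tau\le C\epsilon$, and the proof is complete. In part (b), $\tau^2\le C\epsilon$, so it remains to bound $\lambda$.

Since $D$ is convex and $D(R)>D(\infty)$, there is $\lambda_*\in(0,\infty)$ such that $R'+\lambda_*D(R')\ge R+\lambda_*D(R)$ for all $R'\ge0$. Applying (3) to $G_{\lambda_*\rho}$ gives $F(\lambda_*)\ge R+\lambda_*D(R)$. Applying it to $P^\circ$ then gives $\mathbb E\,\mathrm{KL}(P^\circ\|G_{\lambda_*\rho})\le3\lambda_*\epsilon$. By Pinsker's inequality, $\bar d(G_{\lambda_*\rho})\le D(R)+o(1)$ as $\epsilon\to0$. Hence $\bar r(G_{\lambda_*\rho})\ge R-o(1)$.

Next, $\frac{d}{ds}\bar r(G_{s\rho})=sV(s)$, where $V(s)$ is the expected conditional variance of $\rho(X,Y)$ given $X$ under $G_{s\rho}$. Since $G_{(s+\lambda_*)\rho}\ge e^{-\lambda_*}G_{s\rho}$ pointwise, we have $V(s+\lambda_*)\ge e^{-\lambda_*}V(s)$. Integrating,
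$$\bar r(G_{2\lambda_*\rho})\ge(1+e^{-\lambda_*})(R-o(1)).$$
Replacing $\rho$ by $\rho_J$ multiplies the channel probabilities by factors in $[e^{-4\lambda_*\tau},e^{4\lambda_*\tau}]$. Their log-ratios to $q$ are bounded by $2\lambda_*$, so the left side changes by $o(1)$, uniformly in $q$. It therefore exceeds $R$ for small $\epsilon$, which gives $\lambda\le2\lambda_*$. ∎

Set $k=\lceil3\Lambda/(\lambda\epsilon)\rceil$. Let $(\mathbf X,\mathbf Y)$ consist of $k$ i.i.d. input-output pairs of $P$. Then
$$k\le C\Lambda/\epsilon,\qquad k\lambda\le C\Lambda/\epsilon,\qquad I(\mathbf X;\mathbf Y)\le kR-3\Lambda.\tag{4}$$

### 2) Polynomial approximation of the product channel

**Lemma 2.** *There are everywhere positive polynomials $w_{\mathbf y}(\mathbf x)$, $\mathbf y\in\mathcal Y_0^k$, of degree at most $C\Lambda^2\epsilon^{-1/\beta}$, such that the channel $p(\mathbf y|\mathbf x)\propto w_{\mathbf y}(\mathbf x)$ is within total variation $\eta$ of $P^{\otimes k}$, on average over $\mathbf X$.*

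*Proof.* For $0\le j\le J$, define
$$u_j(\mathbf x,\mathbf y)=\lambda\sum_{i=1}^k\big(g_j(x_i,y_i)-\mathbb Eg_j(X,Y)\big),\qquad a_j=C_0\lambda2^{-\alpha j}.$$
Then $P^{\otimes k}(\mathbf y|\mathbf x)\propto q^{\otimes k}(\mathbf y)\prod_je^{-u_j}$.

Let $e_N$ be the Taylor polynomial of the exponential of order $N$. For even $N$ it is positive on $\mathbb R$. The remainder formula gives
$$|e^ue_N(-u)-1|\le e^{|u|}\frac{|u|^{N+1}}{(N+1)!}\le2^{-N-1}e^{3|u|}.\tag{5}$$
For even orders $N_j$ chosen below, set
$$w_{\mathbf y}(\mathbf x)=q^{\otimes k}(\mathbf y)\prod_{j=0}^Je_{N_j}(-u_j),\qquad\Xi=\prod_{j=0}^Je^{u_j}e_{N_j}(-u_j).$$

Let $\psi(a)=\min(a,a^2)$. For a nonempty set $\mathcal J$ of scales, put $a_{\mathcal J}=\sum_{j\in\mathcal J}a_j$. The $a_j$ decrease geometrically, so $a_{\mathcal J}\le C\max_{j\in\mathcal J}a_j$. Thus $\psi(a_{\mathcal J})\le C\sum_{j\in\mathcal J}\psi(a_j)$.

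For any fixed signs, $\sum_{j\in\mathcal J}\pm u_j(\mathbf X,\mathbf Y)$ is obtained by centering a sum of $k$ i.i.d. variables in $[-a_{\mathcal J},a_{\mathcal J}]$. By Hoeffding's lemma and the deterministic bound, its moment generating function at $3$ is at most $e^{6k\psi(a_{\mathcal J})}$. Summing over the signs,
$$\mathbb E\prod_{j\in\mathcal J}e^{3|u_j|}\le\prod_{j\in\mathcal J}2e^{C_1k\psi(a_j)}.\tag{6}$$

Let $N_j$ be the least even integer with $2^{-N_j}e^{C_1k\psi(a_j)}\le\eta/(2J+2)$. Expanding $\Xi-1$ over nonempty sets $\mathcal J$ and using (5) and (6),
$$\mathbb E|\Xi-1|\le\Big(1+\frac{\eta}{2J+2}\Big)^{J+1}-1\le\eta.$$
Since $p=P^{\otimes k}\,\Xi/\mathbb E[\Xi|\mathbf X=\mathbf x]$, the total variation at $\mathbf x$ is at most $\mathbb E[|\Xi-1|\mid\mathbf X=\mathbf x]$. This proves the approximation claim.

We have $N_j\le C(k\psi(a_j)+\Lambda)$. By (4), the degree of $w_{\mathbf y}$ is at most
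$$\sum_{j=0}^Jm2^jN_j\le\frac{C\Lambda}{\epsilon}\sum_{j=0}^J\min\{2^{(1-\alpha)j},\lambda2^{(1-2\alpha)j}\}+C\Lambda2^J.$$
In part (a), use the first term of the minimum. In part (b), use the second term and $\lambda\le C$. With the respective choices of $J$, both give $C\Lambda^2\epsilon^{-1/\beta}$. ∎

### 3) Sampling with signs of polynomials

Identify $\mathcal Y_0^k$ with a subset of $\{\pm1\}^L$, where $1\le L\le Ck\Lambda$.

**Lemma 3.** *Let $p(\mathbf y|\mathbf x)\propto w_{\mathbf y}(\mathbf x)$, where the $w_{\mathbf y}$ are everywhere positive polynomials of degree at most $t$. Let $I_p$ be the mutual information of $p$ with input $\mathbf X$. There are a random element $Z$, independent of $\mathbf X$, and polynomials $f_1,\dots,f_L$ determined by $Z$, of degree at most $Ct\log^3(1/\eta)$, with the following properties. For each $\mathbf x$, almost surely no $f_i(\mathbf x)$ is zero. For $B=(\operatorname{sign}f_i(\mathbf X))_{i\in[L]}$, the law of $(\mathbf X,B)$ is within total variation $\eta$ of $P_{\mathbf X}p$, and*
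$$H(B|Z)\le I_p+\log(1+I_p)+\eta L+C.$$

*Proof.* **A single race.** Take independent unit-rate Poisson processes $(\tau_{\mathbf y,i})_{i\ge1}$, one for each $\mathbf y$. For fixed $\mathbf x$, the points $\tau_{\mathbf y,i}/p(\mathbf y|\mathbf x)$ form a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. Their labels are i.i.d. with law $p(\cdot|\mathbf x)$ and independent of the $\Gamma_i$. Call the label of $\Gamma_1$ the winner, as in [8].

For $s\in\{2,4\}$, the sums $\zeta_{\mathbf y,s}=\sum_i\tau_{\mathbf y,i}^{-s}$ are almost surely finite. Define
$$Q_s=\sum_{\mathbf y}\zeta_{\mathbf y,s}w_{\mathbf y}^s,\qquad A=\frac1{Q_2}\sum_{\mathbf y}\zeta_{\mathbf y,2}w_{\mathbf y}^2\,\mathbf y\in[-1,1]^L,\qquad\Omega=\frac{Q_4}{Q_2^2}.$$
Put $\pi_i=\Gamma_i^{-2}/\sum_{i'}\Gamma_{i'}^{-2}$. Then $A$ is the $\pi$-weighted average of the labels, and $\Omega=\sum_i\pi_i^2\le\pi_1$. So if $\Omega>3/4$, the winner $\mathbf y$ satisfies
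$$y_iA_i\ge1/2\quad\text{for all }i\in[L].\tag{7}$$

The variable $\Omega$ is independent of the labels, and its law depends on neither $\mathbf x$ nor $p$. The absolute constant $c_0=\mathbb P(\Omega>7/8)$ is positive, because $\Omega\to1$ as $\Gamma_1\to0$ with the later interarrival times fixed.

**Repetition.** Let $M=\lceil c_0^{-1}\log(2/\eta)\rceil$ and $\eta'=\eta/(32M)$. By averaging, there is $\vartheta\in[3/4,7/8]$ with $\mathbb P(|\Omega-\vartheta|\le\eta')\le16\eta'$.

Run an infinite sequence of independent races. Let $\nu$ be the first race with $\Omega>\vartheta$, and let $\mathbf Y^*$ be its winner. Because $\Omega$ is independent of the labels, $\mathbf Y^*$ has conditional law exactly $p(\cdot|\mathbf X)$.

Let $\mathcal E$ be the event that $\nu\le M$ and that $|\Omega-\vartheta|>\eta'$ in each of the first $M$ races. A union bound gives $\mathbb P(\mathcal E)\ge1-\eta$.

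**Polynomial realization.** Let $s$ be the least integer with $9^s\ge10M$. In the manner of [9], [10], put
$$\Phi(u)=\prod_{i=0}^{\lceil\log_2(1/\eta')\rceil}(u+2^{-i})^{2s},\qquad\chi(u)=\frac{\Phi(u)}{\Phi(u)+\Phi(-u)}\in[0,1].$$
The denominator is positive on $\mathbb R$. For $u\in[\eta',1]$, some index $i$ satisfies $2^{-i}\le u\le2^{1-i}$, so $\Phi(-u)/\Phi(u)\le9^{-s}$. Hence $\chi(u)$ is within $1/(10M)$ of $\mathbb 1\{u>0\}$ whenever $\eta'\le|u|\le1$.

Use superscripts to index the races, and write $\chi_\mu=\chi(\Omega^{(\mu)}-\vartheta)$. Let $Z_0$ be an independent uniform variable on $(-0.1,0.1)$, and let $Z$ consist of $Z_0$ and all the Poisson processes. Define
$$F_i=Z_0+\sum_{\mu=1}^MA_i^{(\mu)}\chi_\mu\prod_{\mu'<\mu}(1-\chi_{\mu'}).$$
The term $Z_0$ ensures that $F_i(\mathbf x)\ne0$ almost surely. The weights multiplying the $A_i^{(\mu)}$ are nonnegative and sum to at most $1$. On $\mathcal E$, race $\nu$ has weight at least $0.9$. By (7), on this event,
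$$Y_i^*F_i\ge0.45-0.1-0.1>0.$$

Let $f_i$ be the product of $F_i$ and the positive polynomial
$$\prod_{\mu=1}^M\big(Q_2^{(\mu)}\big)^{1+2\deg\Phi}\Big(\Phi(\Omega^{(\mu)}-\vartheta)+\Phi(\vartheta-\Omega^{(\mu)})\Big).$$
This clears all denominators. The degree of $f_i$ is at most $M(2+4\deg\Phi)t\le Ct\log^3(1/\eta)$. Since $B=\mathbf Y^*$ on $\mathcal E$, the total variation claim follows.

**Entropy.** We adapt the index bound of [8]. Let $\bar p$ be the output distribution of $p$. In a race, let $K$ be the rank of the winner when the labels are sorted by $\tau_{\mathbf y,1}/\bar p(\mathbf y)$.

Condition on $\mathbf x$, on the winner $\mathbf y$, and on $\Gamma_1$. Then $\tau_{\mathbf y,1}=\Gamma_1p(\mathbf y|\mathbf x)$, while every other $\tau_{\mathbf y',1}$ is a nonnegative shift of a unit exponential variable. So $\mathbf y'$ precedes $\mathbf y$ with probability at most $\Gamma_1p(\mathbf y|\mathbf x)\bar p(\mathbf y')/\bar p(\mathbf y)$. Summing over $\mathbf y'$ and averaging over $\Gamma_1$ gives
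$$\mathbb E[K|\mathbf x,\mathbf y]\le1+p(\mathbf y|\mathbf x)/\bar p(\mathbf y).$$
Conditioning also on $\Omega>\vartheta$ multiplies this bound by at most $1/c_0$. By Jensen's inequality,
$$\mathbb E\log K^{(\nu)}\le I_p+\mathbb E\log(1+\bar p/p)+\log(1/c_0)\le I_p+\log(2/c_0)\triangleq\gamma.$$
Comparison with the distribution proportional to $i^{-1-1/\gamma}$ yields $H(K^{(\nu)})\le\gamma+1+\log(1+\gamma)$.

The index $\nu$ is geometric with parameter at least $c_0$, so $H(\nu)\le C$. The triple $(Z,\nu,K^{(\nu)})$ determines $\mathbf Y^*$. Finally, Fano's inequality gives $H(B|\mathbf Y^*)\le\log2+\eta L$. Adding these bounds proves the lemma. ∎

Apply Lemma 3 to the channel of Lemma 2. That channel can be coupled with $P^{\otimes k}$, at the same input, so that the outputs differ with probability at most $\eta$. Hence $I_p\le I(\mathbf X;\mathbf Y)+\log2+\eta L$.

Read $B$ as a reconstruction block $(\hat Y_1,\dots,\hat Y_k)$, using a default block if it is not a valid label. We have $\eta L\le1$ and $\log(1+I_p)\le\Lambda+O(\log\Lambda)$. So (4) and Lemma 1 give, for small $\epsilon$,
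$$H(B|Z)\le kR-\Lambda,\qquad\frac1k\sum_{i=1}^k\mathbb E\rho(X_i,\hat Y_i)\le D(R)+C\epsilon,\qquad\deg f_i\le C\Lambda^5\epsilon^{-1/\beta}.\tag{8}$$

### 4) Reduction to the ADC rate

**Lemma 4.** *Let $(B_i,Z_i)$, $i\in[T]$, be i.i.d. with $B_i\in\{\pm1\}^L$ and $H(B_i|Z_i)\le b\log2-1$, where $b$ is a positive integer. Let $r$ be an odd integer with*
$$r\ge5(L/b)\log(eL/\eta)\log(4b).$$
*Form $Tb$ products, each of $r$ coordinates of $(B_1,\dots,B_T)$ drawn independently and uniformly. For large $T$, a decoder that knows the products, the drawn positions and the $Z_i$ recovers all but an expected fraction $2\eta$ of the blocks $B_i$.*

*Proof.* The decoder lists the strings whose conditional probability given the $Z_i$ is at least $2^{-Tb}e^{T/2}$, and outputs any listed string with the observed products. The list has at most $2^{Tb}e^{-T/2}$ members. By the law of large numbers, it contains the true string with probability tending to one.

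Since $r$ is odd, a string at relative Hamming distance $v$ from the true one matches all products with probability
$$\Big(\frac{1+(1-2v)^r}2\Big)^{Tb}\le\Big(\frac{1+e^{-2rv}}2\Big)^{Tb}.\tag{9}$$
Put $v_0=\log(4b)/(2r)$. For $v\ge v_0$, (9) is at most $2^{-Tb}e^{T/4}$. So the expected number of matching listed strings in this range is at most $e^{-T/4}$.

For $\eta/L\le v<v_0$, (9) is at most $\exp(-0.4\,Tb\min(rv,1))$. By the choice of $r$, the number of strings at distance $v$ is at most
$$\exp\big(TLv\log(eL/\eta)\big)\le\exp\big(0.2\,Tb\min(rv,1)\big).$$
Summing over at most $TL$ distances, the probability of a match in this range also tends to zero.

Thus, with probability tending to one, the output has fewer than $\eta T$ wrong coordinates, and hence fewer than $\eta T$ wrong blocks. ∎

### 5) The complete system

Group $T$ blocks into a frame, and use an independent copy of $Z$ for each block. By (8), Lemma 4 applies with $b=kn_q$ and $r\le C\Lambda^3$. Almost surely, each product in Lemma 4 is the sign of a product of $r$ polynomials from (8). A frame of $Tk$ samples is therefore described by the signs of $Tkn_q$ polynomials of degree at most $C_2\Lambda^8\epsilon^{-1/\beta}$.

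Decoding errors add at most $2\eta$ to the distortion. The distortion averaged over the copies of $Z$ and the drawn positions is thus at most $D(R)+C\epsilon$. Fix a realization that attains this bound.

To make the system causal, we use the buffering of [1]. The polynomials of each frame are applied to the ADCs, $n_q$ at a time, during the next frame. The last frame receives a default reconstruction, whose contribution vanishes as the number of frames grows.

Finally, take $\epsilon=(C_2\log^8\delta/\delta)^\beta$. For large $\delta$ we have $\Lambda\le\log\delta$, so the degree is at most $\delta$. The remaining values of $\delta$ are covered by enlarging $C$. ∎

## Appendix B: Proof of Theorem 2

It suffices to treat $m=1$, since further coordinates can be set to zero. In both parts, $X=\cos\Theta$ with $\Theta$ uniform on the circle.

Fix a system of degree $\delta$ and any blocklength $\ell$. Let $\omega\ge2\delta$ be an integer, and put $\sigma=\pi/\omega$ and $h_0=n_qh(\delta/\omega)$. Let $\boldsymbol\Theta'$ have $\ell$ i.i.d. uniform phases, let $\boldsymbol\xi$ be independent and uniform on $\{0,1\}^\ell$, and set
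$$\boldsymbol\Theta=\boldsymbol\Theta'+\sigma\boldsymbol\xi.$$
Then $\boldsymbol\Theta$ also has i.i.d. uniform phases and is independent of $\boldsymbol\xi$.

Let $X_j,U,Y_j$ be the measurements, ADC outputs and reconstructions for $\boldsymbol\Theta$, and let $X'_j,U',Y'_j$ be those for $\boldsymbol\Theta'$. Define
$$\mu_j=\mathbb E[(-1)^{\xi_j}\mid U,\boldsymbol\Theta'].$$
We write $\overline{\mathbb E}$ for expectation followed by averaging over $j\in[\ell]$.

**Lemma 5.** *Both $H(U|U')$ and $H(U'|U)$ are at most $\ell h_0$.*

*Proof.* We count roots as in [12]. For fixed $\boldsymbol\theta$ and $\boldsymbol\xi$, an ADC input evaluated at the phases $\boldsymbol\theta+s\boldsymbol\xi$ is a trigonometric polynomial in $s$ of degree at most $\delta$. It either vanishes identically or has at most $2\delta$ roots per period.

Adding $s\boldsymbol\xi$ to $\boldsymbol\Theta'$, with $s$ independent and uniform, preserves the law of $(\boldsymbol\Theta',\boldsymbol\xi)$. The two ADC outputs can differ only if the polynomial is nonzero and has a root in $[s,s+\sigma]$. This has probability at most $2\delta\sigma/(2\pi)=\delta/\omega$. Summing binary entropies over the $\ell n_q$ outputs proves the lemma. ∎

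### Proof of part (a)

Take the setup of Section III. Pinsker's inequality and the independence of the $\xi_j$ give
$$\frac12\sum_j\mathbb E\mu_j^2\le\sum_jI(\xi_j;U,\boldsymbol\Theta')\le I(\boldsymbol\xi;U|\boldsymbol\Theta')\le H(U|U')\le\ell h_0.$$
Moreover, $|\phi_\omega(X_j)-(-1)^{\xi_j}\phi_\omega(X_j')|\le\sigma$. Conditioning on $(U,\boldsymbol\Theta')$ yields
$$\overline{\mathbb E}[Y_j\phi_\omega(X_j)]\le\overline{\mathbb E}|\mu_j|+\sigma\le\sqrt{2h_0}+\sigma.$$
There is an integer $K=K(n_q)$ such that the right side is at most $1/8$ whenever $\omega\ge K\delta$. The distortion is then at least $\frac12-\frac a{16}$, and (2) gives $\Delta_\delta\ge a/16$. Take $\omega=K\delta$ and $a=\omega^{-\alpha}$. ∎

### Proof of part (b)

**The setup.** Let $M=2^{n_q+1}$, and partition $[-1,1]$ into intervals $\mathcal I_1,\dots,\mathcal I_M$ of equal probability. We identify even functions of $\theta$ with functions of $x=\cos\theta$.

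Let $f_y^0$ be the convolution of $M\,\mathbb 1\{\cos\theta\in\mathcal I_y\}$ with the Poisson kernel of parameter $s\in(0,1)$. These functions are positive, have mean one, and sum to $M$. Their Fourier coefficients decay geometrically, so they are Lipschitz in $x$. Fix $s$ close enough to one that $\frac1M\sum_y\mathbb E[f^0_y\log f_y^0]>R$. This is possible because the limit as $s\to1$ is $\log M$.

Let $W=\sum_{i\ge2}3^{-\alpha i}\phi_{3^i}$. By (1) and $\alpha<1$, it is $\alpha$-Hölder in $x$. Its cosine series has no term at frequency $0$ or $1$, and its coefficient at frequency $3^i$, $i\ge2$, is $3^{-\alpha i}/2$. Define
$$f_y=1+t\big(f_y^0-1+(-1)^y\gamma W\big),\qquad y\in[M].$$
Choose $\gamma>0$ so small that, at $t=1$, the $f_y$ are positive and $\frac1M\sum_y\mathbb E[f_y\log f_y]>R$. Then choose $t\in(0,1)$ so that this quantity equals $R$.

Each $f_y$ is a density with respect to the uniform law, bounded away from zero, and $\sum_yf_y=M$. The means
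$$z_y\triangleq\mathbb E[Xf_y(X)]=ts\,\mathbb E[X|X\in\mathcal I_y]$$
are distinct.

Take $S=X$, $\mathcal Y=[M]$ and
$$d(x,y)=\rho(x,y)=\tfrac12-\lambda^{-1}\log f_y(x),$$
with $\lambda$ large enough that the setup lies in $\mathcal H_{1,\alpha}$. Every channel satisfies $\mathbb E\log f_Y(X)\le I(X;Y)$, and both sides equal $R$ for the channel $f_y(x)/M$. Hence $D(R)=\frac12-R/\lambda$. The $f_y$ are positive and not all equal, so choosing $y$ to maximize $f_y(x)$ does strictly better than this channel. Thus $D(\infty)<D(R)$.

Let $\omega$ be a large power of $3$, and define
$$b(\theta,y)=\frac{f_y(\theta)-f_y(\theta+\sigma)}{f_y(\theta)+f_y(\theta+\sigma)}.$$
For every $y$,
$$\|b\|_\infty\le C\omega^{-\alpha},\qquad\mathbb E[b(\Theta,y)^2f_y(\Theta)]\ge c_1\omega^{-2\alpha}.\tag{10}$$
The first bound is Hölder continuity. The second follows from Parseval's identity, because the shift by $\sigma$ negates the coefficient of $f_y$ at frequency $\omega$, whose size is at least $c\omega^{-\alpha}$.

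**A consequence of near-optimality.** Suppose the system has distortion $D(R)+e$. Let $\Pi_U$ be the product law on $\ell$ phases with densities $f_{Y_1},\dots,f_{Y_\ell}$. Then
$$\mathbb E\,\mathrm{KL}(P_{\boldsymbol\Theta|U}\|\Pi_U)=I(\boldsymbol\Theta;U)-\sum_j\mathbb E\log f_{Y_j}(\Theta_j)\le\ell\lambda e.\tag{11}$$
The same holds for the primed variables. Below we use the fact that the divergence from a product law is at least the sum of the marginal divergences.

**The reconstructions are stable.** Conditioning also on $U'$ increases the left side of (11) by $I(\boldsymbol\Theta;U'|U)$, which is at most $\ell h_0$ by Lemma 5. Pinsker's inequality gives
$$\overline{\mathbb E}\,\big|\mathbb E[X_j|U,U']-z_{Y_j}\big|\le\sqrt{2(\lambda e+h_0)}.$$
The same bound holds with $X_j',Y_j'$ in place of $X_j,Y_j$. Since $|X_j-X_j'|\le\sigma$ and the $z_y$ are distinct,
$$\overline{\mathbb E}\,\mathbb 1\{Y_j\ne Y'_j\}\le C\big(\sqrt{e+h_0}+\sigma\big).\tag{12}$$

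**The posterior of the perturbation.** Given $U$, the pair $(\boldsymbol\Theta,\boldsymbol\xi)$ has law $P_{\boldsymbol\Theta|U}\otimes\mathrm{Unif}$. By (11), its expected divergence from $\Pi_U\otimes\mathrm{Unif}$ is at most $\ell\lambda e$.

Under the latter law, the $\xi_j$ are independent given $\boldsymbol\Theta'$, and $(-1)^{\xi_j}$ has conditional mean $b_j\triangleq b(\Theta'_j,Y_j)$. The chain rule in the variables $(\boldsymbol\Theta',\boldsymbol\xi)$ and Pinsker's inequality therefore give
$$\overline{\mathbb E}(\mu_j-b_j)^2\le2\lambda e.\tag{13}$$
Put $b_j'=b(\Theta_j',Y'_j)$. By (10), the primed version of (11), and Pinsker's inequality,
$$\overline{\mathbb E}(b_j')^2\ge\omega^{-2\alpha}(c_1-C\sqrt e).\tag{14}$$

**Combining the bounds.** The variable $b_j'$ is a function of $\boldsymbol\Theta'$, which is independent of $\xi_j$. Hence $\mathbb E[\mu_jb_j']=\mathbb E[(-1)^{\xi_j}b_j']=0$. Using (10) and (12)–(14),
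$$\begin{aligned}0&=\overline{\mathbb E}(b_j')^2+\overline{\mathbb E}[(b_j-b'_j)b'_j]+\overline{\mathbb E}[(\mu_j-b_j)b_j']\\&\ge\omega^{-2\alpha}\big(c_1-C\sqrt{h_0}-C\sigma\big)-C\omega^{-\alpha}\sqrt e.\end{aligned}$$
Let $\omega$ be the least power of $3$ that is at least $K\delta$. Here $K$ is a constant large enough that (10) holds and the expression in parentheses is at least $c_1/2$. Then $e\ge c\omega^{-2\alpha}\ge c(3K\delta)^{-2\alpha}$. No constant depends on $\ell$ or on the system. ∎

## Appendix C: Proof of Theorem 3

We may assume zero means, so that $\mathbb E[S|X]=AX$ for a matrix $A$. By orthogonality, replacing the loss by $\|AX-y\|_2^2$ leaves $\Delta_\delta$ unchanged. Let $D_0(R)$ be the iDRF for this loss.

Let $\epsilon,\Lambda,\eta$ be as in Appendix A. Choose $\mathcal K=[-C\sqrt\Lambda,C\sqrt\Lambda]^m$ so that $p_0\triangleq\mathbb P(X\notin\mathcal K)\le\epsilon^4$. Consider the source conditioned on $X\in\mathcal K$, with reconstruction alphabet $A\mathcal K$.

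We first bound its iDRF. Take a channel for the original source with information at most $R$, and project its output onto the convex set $A\mathcal K$. This does not increase the loss when $X\in\mathcal K$. Conditioning on $X\in\mathcal K$ multiplies both the information and the distortion by at most $1/(1-p_0)$. Replacing the output by zero with probability $p_0$ restores the rate $R$. Hence the conditioned iDRF is at most $D_0(R)+C\Lambda\epsilon^4$.

After rescaling $\mathcal K$ to the unit cube and dividing the loss by $C\Lambda$, the conditioned setup lies in $\mathcal H_{m,1}$. The constants of part (a) are uniform over this class. So (8) provides a block code with degree at most $C\Lambda^5/\epsilon$, with $H(B|Z)\le kR-\Lambda$, and with unnormalized distortion at most $D_0(R)+C\Lambda\epsilon$.

Apply the same polynomials to the original source. A block lies in $\mathcal K^k$ with probability at least $1-k\epsilon^4$, and given this event it has the conditioned law. Therefore, for small $\epsilon$,
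$$H(B|Z)\le\log2+kR-\Lambda+k\epsilon^4L\le kR-1.$$
Lemma 4 and the buffering step now apply as before.

All reconstructions lie in $A\mathcal K$, so the loss of a sample is at most $C\Lambda+2\|AX\|_2^2\,\mathbb 1\{X\notin\mathcal K\}$. By the Cauchy–Schwarz inequality, blocks that leave $\mathcal K^k$ or are wrongly decoded add at most $C\Lambda(k\epsilon^4+2\eta)+C\sqrt{p_0}$ to the distortion.

Thus degree $C\Lambda^8/\epsilon$ achieves excess distortion $C\Lambda\epsilon$. Taking $\epsilon=C(\log^8\delta)/\delta$ proves the theorem for large $\delta$, and enlarging the constant covers the remaining values. ∎
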